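# Randomized coordinate descent versus conjugate gradients via generating functions: spectral laws, winning criteria, phase transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Which eigenvalue distributions let a sketch-and-project solver finish in fewer passes over the matrix than conjugate gradients (CG)? For the basic such solver, randomized coordinate descent (RCD), this open question has been answered only for exact power laws with Haar eigenvectors at fixed accuracy. We treat general spectra, right-hand sides and accuracies. Our approach transfers to RCD the spectrally expressible dynamics and generating functions that Velikanov, Kuznedelev and Yarotsky introduced for SGD. We prove that 1) with Haar eigenvectors and effective rank $\gg\log n$, the RCD error follows an explicit spectral law, uniformly in time; 2) for bounded spectra, the winner at high accuracy is decided by an explicit integral inequality; 3) for polynomially decaying spectra and arbitrary eigenvectors, the winner is decided, up to logarithms, by counting large eigenvalues. For $\lambda_k=k^{-p}$ and polynomially small errors, the critical exponent is $p=\sqrt2$.

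## 1 Introduction

We study RCD (Leventhal & Lewis, 2010) for a positive definite $n\times n$ system $\mathbf A\mathbf x=\mathbf b$. Each step draws an independent index $i=i_t$ and changes only that coordinate:

$$x_{t+1,i}=x_{t,i}-\frac{(\mathbf A\mathbf x_t-\mathbf b)_i}{A_{ii}},\qquad \mathbb P(i_t=i)=\pi_i=\frac{A_{ii}}{\operatorname{Tr}\mathbf A}.\tag{1}$$

This is the simplest sketch-and-project method (Gower & Richtárik, 2015). An *epoch* of $n$ steps costs about as much as one CG step.

Amsel et al. (2026, §2.3) ask which conditions on the eigenvalues make such a method need fewer epochs than CG. They single out RCD as the first case to understand, and their Problem 2.4 concerns $\lambda_k=k^{-p}$ with Haar eigenvectors. Chen et al. (2026) obtained a phase diagram for that model with fixed parameters. The collection records the question for general spectra and right-hand sides as open. Our goal is to answer it for RCD in exact arithmetic.

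Condition numbers do not give the answer. For $\lambda_k=k^{-2}$, the textbook bounds for both methods are $O(n\log(1/\varepsilon))$ epochs. Yet for an isotropic random solution and accuracy $\varepsilon=n^{-1/4}$, we will see that RCD needs $n^{o(1)}$ epochs and CG needs $n^{1/4+o(1)}$. At $\varepsilon=n^{-1/2}$ the order is reversed: RCD needs $n^{1+o(1)}$ and CG needs $n^{1/2+o(1)}$.

The obstacle is that CG depends only on spectral data, while RCD also depends on the eigenvectors. Velikanov, Kuznedelev & Yarotsky (2023), cited below as VKY, met the same obstacle for SGD. They replaced the non-spectral part of the noise by a rank-one term and solved the resulting dynamics with generating functions. We use this idea and prove bounds on the error of the replacement.

**Outline and main contributions.**

1. For **arbitrary eigenvectors** and the standard random right-hand sides, we bound the mean RCD error from both sides by one spectral expression (Theorem 1). For Haar eigenvectors and arbitrary spectral weights of the right-hand side, we prove a **nonasymptotic spectral law** with an explicit **generating function** (Theorem 2, Proposition 2).
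2. For bounded spectra we find the **exact rate** of RCD and a **necessary and sufficient condition** for it to beat CG at high accuracy (Theorem 3).
3. For decaying spectra we find both running times up to logarithms and obtain a **counting criterion** (Theorem 4). It yields the power-law **phase diagram** for accuracies depending on $n$.

Related work is discussed in Appendix A. The longer proofs are in Appendices B–E.

## 2 The setting and RCD dynamics

Matrices are real or complex, and $n\ge2$. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $\mathbf A$, with orthonormal eigenvectors $\mathbf u_k$ forming a matrix $\mathbf U$. Put

$$\bar\lambda=\frac{\operatorname{Tr}\mathbf A}{n},\qquad \mathbf H=\frac{\mathbf A}{\operatorname{Tr}\mathbf A},\qquad h_k=\frac{\lambda_k}{\operatorname{Tr}\mathbf A},\qquad r=\frac1{h_1}.$$

We call $r$ the *effective rank*. Both methods start from zero. The scaled error is $\mathbf e_t=\mathbf A^{1/2}(\mathbf x_t-\mathbf A^{-1}\mathbf b)$, and the initial *spectral weights* are $w_k=|\langle\mathbf u_k,\mathbf e_0\rangle|^2/\|\mathbf e_0\|^2$.

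By the optimality property of CG, its relative squared error after $m$ steps is

$$\Lambda_m=\min_{\deg q\le m,\ q(0)=1}\ \sum_kw_k\,q(\lambda_k)^2 .\tag{2}$$

The two running times, in epochs, are

$$T_{\rm CG}=\min\{m:\Lambda_m\le\varepsilon^2\},\qquad T_{\rm RCD}=\tfrac1n\min\{t:\|\mathbf e_t\|\le\varepsilon\|\mathbf e_0\|\}.$$

We use two models.

- **Haar model.** $\mathbf U$ is Haar distributed and $\mathbf b=\mathbf U\mathbf c$, with any fixed eigenvalues and any fixed $\mathbf c\ne0$. We normalize $\|\mathbf e_0\|=1$. By conditioning, this includes $\mathbf b=f(\mathbf A)\mathbf z$ for an independent, rotation invariant $\mathbf z$.
- **Source model.** $\mathbf A$ is arbitrary and $\mathbf b\propto\mathbf A^{(1+\sigma)/2}\mathbf z$ with standard Gaussian $\mathbf z$. We normalize the covariance of $\mathbf e_0$ to have eigenvalues $\bar w_k=\lambda_k^\sigma/\operatorname{Tr}\mathbf A^\sigma$. Thus $\sigma=-1$ gives an isotropic right-hand side, and $\sigma=1$ gives an isotropic solution.

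Let $\boldsymbol\psi_i$ be the normalized $i$-th column of $\mathbf A^{1/2}$, so that $\sum_i\pi_i\boldsymbol\psi_i\boldsymbol\psi_i^*=\mathbf H$. Then (1) reads $\mathbf e_{t+1}=\mathbf Q_t\mathbf e_t$, where $\mathbf Q_t=\mathbf I-\boldsymbol\psi_{i_t}\boldsymbol\psi_{i_t}^*$ is an orthogonal projection. Second moments evolve under the map

$$F(\mathbf X)=\mathbb E[\mathbf Q\mathbf X\mathbf Q]=\mathbf X-\mathbf H\mathbf X-\mathbf X\mathbf H+\sum_i\pi_i\langle\boldsymbol\psi_i,\mathbf X\boldsymbol\psi_i\rangle\boldsymbol\psi_i\boldsymbol\psi_i^* .\tag{3}$$

With $\mathbf X_t=F^t(\mathbf I)$, the mean of $\|\mathbf e_t\|^2$ over the indices is $\langle\mathbf e_0,\mathbf X_t\mathbf e_0\rangle$. The map $F$ preserves the semidefinite order, and $F(\mathbf I)=\mathbf I-\mathbf H$. Hence $\mathbf X_t$ decreases in $t$, and

$$\sum_{s<t}F^s(\mathbf H)=\mathbf I-\mathbf X_t\preceq\mathbf I.\tag{4}$$

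## 3 Spectrally expressible description of RCD

**Arbitrary eigenvectors.** Only the last term of (3) is non-spectral. In the source model with $\sigma\le1$, it affects only constants.

**Theorem 1.** *In the source model, let $L(t)=\mathbb E\|\mathbf e_t\|^2$ and $D(t)=\sum_k\bar w_k(1-h_k)^t$. For every $\mathbf A$ and every $t\ge1$,*

$$L(t)\ge D(2t),\qquad L(t)\le D(t)\ \text{ if }\sigma\le0,\qquad L(2t)\le4D(t)\ \text{ if }\sigma\le1.$$

For diagonal $\mathbf A$ we have $L=D$. So for $\sigma\le0$, the diagonal matrix is the hardest one with a given spectrum. The upper bounds replace the classical $(1-h_n)^t$ by an average over the whole spectrum.

**Generic eigenvectors.** To find the constants, take $\mathbf X=\phi(\mathbf H)$ in (3) and replace $\langle\boldsymbol\psi_i,\mathbf X\boldsymbol\psi_i\rangle$ by its average $\operatorname{Tr}\mathbf H\mathbf X$. This is the spectrally expressible (SE) approximation of VKY. It gives

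$$\phi_0=1,\qquad\phi_{t+1}(h)=(1-2h)\phi_t(h)+h\sum_kh_k\phi_t(h_k),\qquad L_{\rm SE}(t)=\sum_kw_k\phi_t(h_k).\tag{5}$$

Whenever we use (5), we assume $r\ge2$. The error of the approximation is controlled by

$$\delta=\max_{i,m}\Big|\sum_{k\le m}\big(|\langle\mathbf u_k,\boldsymbol\psi_i\rangle|^2-h_k\big)\Big|,$$

and it does not accumulate over time.

**Proposition 1.** *For all $t$, $\ \|\mathbf X_t-\phi_t(\mathbf H)\|\le\delta$.*

For Fourier eigenvectors $\delta=0$, in agreement with the exactness result of VKY for translation invariant models. To control running times we also need concentration.

**Theorem 2.** *There is an absolute constant $C$ such that, in the Haar model, for every spectrum, every $\mathbf c$ and every $t$,*

$$\mathbb E\,\big|\|\mathbf e_t\|^2-L_{\rm SE}(t)\big|\le\Delta:=C\Big(\frac{\ln n}{r}\Big)^{1/4}.$$

There is no assumption on the condition number or on the weights. The main step of the proof uses time reversal to show that a single update is unlikely to remove a noticeable part of the initial error.

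## 4 Reduction to generating functions

Recursion (5) describes a particle that leaves state $h$ with probability $2h$ per step. On leaving, it dies with probability $1/2$. Otherwise it restarts, choosing state $h_k$ with probability $h_k$.

**Proposition 2.** *Let $N,\tau_0,\tau_1,\dots$ be independent, with $\mathbb P(N=j)=2^{-j-1}$ for $j\ge0$ and*

$$\mathbb P(\tau_0>t)=\sum_kw_k(1-2h_k)^t,\qquad\mathbb P(\tau_j>t)=\sum_kh_k(1-2h_k)^t\quad(j\ge1).$$

*Then $L_{\rm SE}(t)=\mathbb P(\tau_0+\dots+\tau_N>t)$, and*

$$\sum_{t\ge0}L_{\rm SE}(t)z^t=\frac1{1-z}\Big(1-\frac{z\widetilde V(z)}{1-z\widetilde U(z)}\Big),\tag{6}$$

*where the signal and noise generating functions are*

$$\widetilde V(z)=\sum_k\frac{w_kh_k}{1-z(1-2h_k)},\qquad\widetilde U(z)=\sum_k\frac{h_k^2}{1-z(1-2h_k)}.$$

*Moreover, $\phi_t$ is a nonincreasing map from $(0,1/2]$ to $[0,1]$.*

*Proof.* Conditioning on the first step shows that the survival probability from state $h$ obeys (5). The first holding time decreases stochastically in $h$, and the rest of the lifetime is independent of it and of $h$. This gives monotonicity. Finally, $\mathbb Ez^{\tau_0}=2z\widetilde V$ and $\mathbb Ez^{\tau_1}=2z\widetilde U$. Summing over $N$, the lifetime has generating function $z\widetilde V/(1-z\widetilde U)$, which gives (6). ∎

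Since $\|\mathbf e_t\|$ is nonincreasing, Theorem 2 and Markov's inequality give a purely spectral test at finite $n$.

**Corollary 1.** *In the Haar model, put $\Gamma=\varepsilon^2-L_{\rm SE}(nT_{\rm CG})$. With probability at least $1-\Delta/|\Gamma|$, we have $T_{\rm RCD}\le T_{\rm CG}$ if $\Gamma>0$, and $T_{\rm RCD}>T_{\rm CG}$ if $\Gamma<0$.*

**Noise floor.** Proposition 2 gives $L_{\rm SE}(t)\ge\frac12\sum_kh_k(1-2h_k)^t$ for every right-hand side. This shows that the range $\sigma\le1$ in Theorem 1 is sharp. Take $\lambda_k=k^{-3/2}$, $\sigma>1$ and $1\ll t\ll n^{3/2}$. A diagonal matrix has $L(t)\asymp t^{2/3-\sigma}$, while Fourier eigenvectors give $L(t)\gtrsim t^{-1/3}$.

## 5 Comparison for bounded spectra

Consider Haar problems with $n\to\infty$ and $\lambda_1/\bar\lambda$ bounded. Assume that

$$\frac1n\sum_k\delta_{\lambda_k/\bar\lambda}\to\nu,\qquad\sum_kw_k\delta_{\lambda_k/\bar\lambda}\to\mu\quad\text{weakly},\qquad\lambda_n/\bar\lambda\to a=\min\operatorname{supp}\nu>0.$$

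Assume also that $S=\operatorname{supp}\mu$ is a finite union of nondegenerate intervals, and that the absolutely continuous part of $\mu$ has positive density almost everywhere on $S$. Let $g$ be the value at $0$ of the Green function of $\mathbb C\setminus S$ with pole at infinity. If $S$ is an interval whose endpoints have ratio $\kappa$, then $g=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.

At $z=e^{\theta/n}$ with $\theta<2a$, the function $z\widetilde U(z)$ tends to

$$u(\theta)=\int\frac{x^2}{2x-\theta}\,\nu(dx).$$

The first singularity of the limit of (6) is at

$$\rho=\sup\{\theta<2a:\ u(\theta)<1\}.$$

There are two phases. If $u(2a-)>1$, the noise creates a pole at $\rho<2a$. Otherwise $\rho=2a$, the rate of the slowest signal component.

**Theorem 3.** *Fix $\eta>0$.*

1. *There is $C$ such that, with probability tending to one over $\mathbf U$, for all $t$,*
$$C^{-1}e^{-(\rho+\eta)t/n}\,\mathbf I\preceq\mathbf X_t\preceq Ce^{-(\rho-\eta)t/n}\,\mathbf I.$$
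2. *For each sufficiently small fixed $\varepsilon$, $\ \mathbb P\big(|T_{\rm RCD}/T_{\rm CG}-2g/\rho|<\eta\big)\to1$.*

*RCD wins at high accuracy, meaning that $2g/\rho<1$, if and only if*

$$g<a\qquad\text{and}\qquad\int\frac{x^2}{x-g}\,\nu(dx)<2.\tag{7}$$

The classical bound gives only $\rho\ge a$, which certifies a win when $g<a/2$. For $a/2<g<a$, the outcome depends on the shape of the eigenvalue distribution.

**Corollary 2.** *Let $\kappa_*=\coth^2(1/4)\approx16.67$. In this setting, CG wins at high accuracy whenever $\lambda_1/\lambda_n\le\kappa<\kappa_*$. For every $\kappa>\kappa_*$, RCD wins on some problems with $\lambda_1/\lambda_n\le\kappa$.*

*Proof.* The measure $\nu$ has mean one, so Jensen's inequality gives $u(\theta)\ge1/(2-\theta)$ and $\rho\le1$. Shrinking $S$ increases $g$, so $\kappa<\kappa_*$ implies $g>1/2$.

For $\kappa>\kappa_*$, take $\mu=\nu=(1-\eta)\delta_a+\eta\operatorname{Unif}[a,\kappa a]$, with $a$ chosen to make the mean one. Then $g<1/2$. As $\eta\to0$, we have $a\to1$, and the integral in (7) tends to $1/(1-g)<2$. ∎

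## 6 Comparison for decaying spectra

We now use the source model, with no assumption on the eigenvectors. Suppose the decay exponent, which may vary along the spectrum, stays between two positive constants:

$$(l/j)^{p_-}\le\lambda_j/\lambda_l\le(l/j)^{p_+}\qquad(1\le j\le l\le n).\tag{8}$$

For $0<\eta\le1/(1+\ln n)$, let $J(\eta)=\max\{j:j\bar w_j\ge\eta\}$. This index exists because $\sum_j\bar w_j=1$. Roughly, it counts the modes that must be resolved to reach squared error $\eta$. Define

$$\mathcal R(\eta)=\bar\lambda/\lambda_{J(\eta)},\qquad\mathcal C(\eta)=\max\{k:\lambda_k\ge k^2\lambda_{J(\eta)}\}.$$

**Theorem 4.** *Assume (8), $\sigma\le1$ and $\alpha\in(0,1)$. There is $C=C(p_-,p_+,\sigma,\alpha)$ with the following property. Put $\eta_+=C\varepsilon^2$ and $\eta_-=\varepsilon^2/(C\ln n)$, and suppose $\eta_+\le1/(1+\ln n)$. Then, with probability at least $1-\alpha$,*

$$C^{-1}\mathcal R(\eta_+)\le T_{\rm RCD}\le C\,\mathcal R(\eta_-)\ln\tfrac1\varepsilon,\qquad C^{-1}\mathcal C(\eta_+)\le T_{\rm CG}\le C\,\mathcal C(\eta_-)\ln\tfrac1\varepsilon.$$

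So, up to logarithmic factors in time and accuracy, **RCD wins if and only if at least $\mathcal R$ eigenvalues exceed $\mathcal R^2\lambda_J$.**

**Corollary 3.** *Let $\lambda_k=k^{-p}$ and $\varepsilon^2=n^{-c}$, with $p,c>0$ and $\sigma\le1$. Put $\omega=1$ if $p\sigma\le1$, and $\omega=\min\{1,c/(p\sigma-1)\}$ otherwise. For any sequence of eigenbases, in probability,*

$$\frac{\ln T_{\rm RCD}}{\ln n}\to p\omega-\min\{p,1\},\qquad\frac{\ln T_{\rm CG}}{\ln n}\to\frac{p\omega}{p+2}.$$

*Proof.* Here $J(\eta_\pm)=n^{\omega+o(1)}$, $\bar\lambda=n^{-\min\{p,1\}+o(1)}$ and $\mathcal C=\lfloor J^{p/(p+2)}\rfloor$. Apply Theorem 4 with arbitrarily small $\alpha$. ∎

Comparing the exponents gives the phase diagram. Put $c_*=\max\{p\sigma-1,0\}\,\frac{p+2}{p(p+1)}$.

| Decay | Accuracy $\varepsilon^2=n^{-c}$ | Faster by a power of $n$ |
|---|---|---|
| $p<\sqrt2$ | every $c>0$ | RCD |
| $p>\sqrt2$ | $c<c_*$ | RCD |
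| $p>\sqrt2$ | $c>c_*$ | CG |

## 7 Discussion

Our analysis has three stages. We show that the RCD error is spectrally expressible, solve the SE dynamics, and compare the result with the polynomial problem (2). This decides the comparison for general spectra and right-hand sides in the Haar model when $r\gg\log n$, apart from near-ties $|\Gamma|\lesssim\Delta$. It also gives explicit criteria for bounded spectra and for decaying spectra.

Several parts of the broader question remain open. We do not treat block sketches, preconditioning or finite precision. The ratio in Theorem 3 takes $n\to\infty$ before $\varepsilon\to0$. Theorem 4 does not decide the phase boundaries, and it excludes $\sigma>1$, where the eigenvectors matter.

## Appendix A. Related work

**Sketch-and-project versus CG.** The closest result is the fixed-parameter phase diagram of Chen et al. (2026). Theorems 2 and 3 remove the power-law assumption. Theorem 4 removes the Haar assumption and lets the accuracy depend on $n$. Dereziński et al. (2025a,b) design accelerated block methods whose guarantees improve on those of Krylov solvers when there are many large eigenvalues. We give two-sided estimates for plain RCD.

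**Generating functions.** The SE approximation, the signal–noise decomposition and the resulting idea of phases are due to VKY. De Sa et al. (2026) also use generating functions for SGD under power laws. Paquette et al. (2021, 2022) prove Volterra limits for high-dimensional SGD with bounded spectra. The limiting curve in Appendix D is of that kind and is not claimed as new. The contribution of Theorem 2 is a bound that is uniform in time and in the right-hand side, and involves only the effective rank.

**Bounds for random projections.** The lower bound in Theorem 1 follows from the known mean dynamics (Gower & Richtárik, 2015; Steinerberger, 2021). Varre et al. (2021) prove spectrum-dependent upper bounds for SGD under capacity conditions on the features. Our upper bounds need no such condition. Dereziński & Dong (2026a) use a recursion like (5), with a maximum in place of the average, to bound the worst-case residual. They obtain the optimal worst-case rate in (2026b).

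**CG.** The Green function rate is classical (Driscoll et al., 1998), as is the deflation bound in Appendix E (Axelsson & Lindskog, 1986). The exponent $p+2$ appears for infinite-dimensional power laws in Velikanov & Yarotsky (2024). Lemma 2 combines two standard devices, Jackson-type kernels and Lorentz's incomplete polynomials.

## Appendix B. Proof of Theorem 1

Given $\mathbf e_0$, we have $\mathbb E\mathbf e_t=(\mathbf I-\mathbf H)^t\mathbf e_0$. By Jensen's inequality, the noise part $\mathbf Y_t=\mathbf X_t-(\mathbf I-\mathbf H)^{2t}$ is positive semidefinite. This gives $L(t)\ge D(2t)$.

**Majorization.** Let $q_1\ge\dots\ge q_n\ge0$ be the eigenvalues of $\mathbb E\mathbf Q=\mathbf I-\mathbf H$. We claim that every orthogonal projection $\boldsymbol\Pi$ of rank $k$ satisfies

$$\operatorname{Tr}\boldsymbol\Pi\mathbf X_t\le\sum_{j\le k}q_j^t.\tag{9}$$

Let $\boldsymbol\Pi'$ be an orthogonal projection of rank $l$. Since $\mathbf Q\boldsymbol\Pi'\mathbf Q\preceq\mathbf Q$ and $\mathbf Q\boldsymbol\Pi\mathbf Q\preceq\mathbf Q$,

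$$\operatorname{Tr}\boldsymbol\Pi\mathbf Q\boldsymbol\Pi'\mathbf Q\le\min\{\operatorname{Tr}\boldsymbol\Pi\mathbf Q,\ \operatorname{Tr}\boldsymbol\Pi'\mathbf Q\}.$$

Taking expectations and using Ky Fan's maximum principle gives $\operatorname{Tr}\boldsymbol\Pi F(\boldsymbol\Pi')\le\sum_{j\le\min(k,l)}q_j$.

Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $\mathbf X_t$, and put $x_{n+1}=0$. Write $\mathbf X_t=\sum_l(x_l-x_{l+1})\boldsymbol\Pi'_l$, where $\boldsymbol\Pi'_l$ has rank $l$. Then

$$\operatorname{Tr}\boldsymbol\Pi\mathbf X_{t+1}\le\sum_{j\le k}q_jx_j.$$

If (9) holds at time $t$, the partial sums of $(x_j)$ are bounded by those of $(q_j^t)$. Summation by parts then bounds the right side by $\sum_{j\le k}q_j^{t+1}$. This proves (9) by induction.

**Case $\sigma\le0$.** The covariance of $\mathbf e_0$ is a nonnegative combination of the projections onto the $k$ slowest modes, $k=1,\dots,n$. So (9) gives $L(t)\le D(t)$, and hence also $L(2t)\le4D(t)$.

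**Case $0<\sigma\le1$.** We have $\operatorname{Tr}\mathbf X_s-\operatorname{Tr}\mathbf X_{s+1}=\operatorname{Tr}\mathbf H\mathbf X_s$, which decreases in $s$. Summing over $t\le s<2t$ gives $\operatorname{Tr}(\mathbf I+t\mathbf H)\mathbf X_{2t}\le\operatorname{Tr}\mathbf X_t$. By (9) with $k=n$,

$$\operatorname{Tr}(\mathbf I+t\mathbf H)\mathbf Y_{2t}\le\sum_k\big[(1-h_k)^t-(1-h_k)^{4t}\big]\le3\sum_k\min\{1,th_k\}(1-h_k)^t.$$

Now use $\min\{1,y\}\le y^\sigma\le1+y$ at $y=th_k$, together with $\mathbf Y_{2t}\succeq0$. This gives $\operatorname{Tr}\mathbf H^\sigma\mathbf Y_{2t}\le3\sum_kh_k^\sigma(1-h_k)^t$. Therefore $L(2t)\le D(4t)+3D(t)\le4D(t)$. ∎

## Appendix C. Accuracy of the SE approximation

### C.1 Proof of Proposition 1

By (3) and (5),

$$\mathbf E_s:=F(\phi_s(\mathbf H))-\phi_{s+1}(\mathbf H)=\sum_i\pi_i\Big[\sum_k\phi_s(h_k)\big(|\langle\mathbf u_k,\boldsymbol\psi_i\rangle|^2-h_k\big)\Big]\boldsymbol\psi_i\boldsymbol\psi_i^*.$$

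By Proposition 2, the sequence $\phi_s(h_k)$ is monotone in $k$ and lies in $[0,1]$. The differences in parentheses sum to zero. Summation by parts therefore bounds each bracket by $\delta$ in absolute value, so

$$-\delta\mathbf H\preceq\mathbf E_s\preceq\delta\mathbf H.\tag{10}$$

Since $\mathbf X_t-\phi_t(\mathbf H)=\sum_{s<t}F^{t-1-s}(\mathbf E_s)$, the claim follows from (4). ∎

### C.2 Size of individual updates

Put $\beta=\max_{i,k}|\langle\mathbf u_k,\boldsymbol\psi_i\rangle|$ and $\zeta_s=\langle\boldsymbol\psi_{i_s},\mathbf e_s\rangle$. Note that $h_1\le\beta^2\le1$.

**Lemma 1.** *Fix $\mathbf A$, and let $\mathbf e_0=\sum_k\pm d_k\mathbf u_k$ with independent uniform signs and $|d_k|^2=w_k$. Then $\mathbb E\sum_{s\ge0}|\zeta_s|^4\le153\beta^2$.*

*Proof.* We have $\zeta_s=\langle\mathbf Q_0\cdots\mathbf Q_{s-1}\boldsymbol\psi_{i_s},\mathbf e_0\rangle$. The first vector has the law of $\mathbf v_s$, where $(\mathbf v_s)$ is the RCD error process started from $\mathbf v_0=\boldsymbol\psi_i$ with $i\sim\pi$. Averaging over the signs and applying Jensen's inequality gives

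$$\mathbb E|\zeta_s|^4\le3\,\mathbb E\Big(\sum_kw_k|\langle\mathbf u_k,\mathbf v_s\rangle|^2\Big)^2\le3\sum_kw_k\,\mathbb E|\langle\mathbf u_k,\mathbf v_s\rangle|^4.$$

Fix $k$, and write $h=h_k$ and $y_s=\langle\mathbf u_k,\mathbf v_s\rangle$. It suffices to prove $\sum_s\mathbb E|y_s|^4\le51\beta^2$.

We have $y_{s+1}=y_s-\xi_s$, where $\xi_s=\langle\mathbf u_k,\boldsymbol\psi_{i_s}\rangle\langle\boldsymbol\psi_{i_s},\mathbf v_s\rangle$ has conditional mean $hy_s$. The numbers $|\langle\boldsymbol\psi_{i_s},\mathbf v_s\rangle|^2$ are the decrements of $\|\mathbf v_s\|^2$, so $\sum_s|\xi_s|^2\le\beta^2$ surely. Also $\mathbb E\mathbf v_s\mathbf v_s^*=F^s(\mathbf H)$, so (4) gives

$$\sum_s\mathbb E|\xi_s|^2\le\sum_i\pi_i|\langle\mathbf u_k,\boldsymbol\psi_i\rangle|^2=h=\mathbb E|y_0|^2.$$

By Doob's inequality, the martingale $m_s=\sum_{j<s}(\xi_j-hy_j)$ satisfies $\mathbb E\sup_s|m_s|^2\le4h$. Summation by parts in

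$$y_s=(1-h)^sy_0-\sum_{j<s}(1-h)^{s-1-j}(m_{j+1}-m_j)$$

gives $|y_s|\le|y_0|+2\sup_j|m_j|$. Hence $\mathbb E\sup_s|y_s|^2\le25h$.

Finally, we use the elementary inequality

$$|y-\xi|^4\le|y|^4-4|y|^2\operatorname{Re}(\bar y\xi)+8|y|^2|\xi|^2+3|\xi|^4.$$

Taking expectations and summing over $s$,

$$4h\sum_s\mathbb E|y_s|^4\le\mathbb E|y_0|^4+8\beta^2\,\mathbb E\sup_s|y_s|^2+3\beta^2h\le204\beta^2h.\qquad∎$$

### C.3 Proof of Theorem 2

Multiplying the columns of $\mathbf U$ by independent signs preserves both its law and the matrix $\mathbf A$. We may therefore condition on $\mathbf U$ and work in the setting of Lemma 1. Write $\mathbb E_s$ for the conditional expectation given the process up to $\mathbf e_s$.

**Drift.** Fix $t$, and put $W_s=\langle\mathbf e_s,\phi_{t-s}(\mathbf H)\mathbf e_s\rangle$. Then $W_0=L_{\rm SE}(t)$ and $W_t=\|\mathbf e_t\|^2$. By (10),

$$|\mathbb E_sW_{s+1}-W_s|\le\delta\langle\mathbf e_s,\mathbf H\mathbf e_s\rangle.$$

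By (4), $\sum_s\mathbb E\langle\mathbf e_s,\mathbf H\mathbf e_s\rangle\le1$. So the total drift has $L^1$ norm at most $\delta$.

**Martingale part.** The martingale part $M$ of $W$ has increments $G_s-\mathbb E_sG_s$, where

$$G_s=\langle\mathbf e_{s+1},\boldsymbol\Phi_s\mathbf e_{s+1}\rangle-\langle\mathbf e_s,\boldsymbol\Phi_s\mathbf e_s\rangle,\qquad\boldsymbol\Phi_s=\phi_{t-s-1}(\mathbf H).$$

With $\zeta_s'=\langle\boldsymbol\psi_{i_s},\boldsymbol\Phi_s\mathbf e_s\rangle$, we have $|G_s|\le|\zeta_s|(2|\zeta_s'|+|\zeta_s|)$. The matrix $\boldsymbol\Phi_s$ commutes with $\mathbf H$ and lies between $0$ and $\mathbf I$. Thus $\mathbb E_s|\zeta_s|^2$ and $\mathbb E_s|\zeta_s'|^2$ are both at most $\langle\mathbf e_s,\mathbf H\mathbf e_s\rangle\le h_1$. It follows that

$$\mathbb E\sum_s(2|\zeta_s'|+|\zeta_s|)^2\le9,\qquad\mathbb E\sum_s(\mathbb E_sG_s)^2\le9h_1.$$

The inequality of Davis (1970) states that $\mathbb E|M_t|\le C\,\mathbb E\big(\sum_s|M_{s+1}-M_s|^2\big)^{1/2}$ for martingales started at zero. Combining it with Cauchy–Schwarz and Lemma 1,

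$$\mathbb E|M_t|\le3C\Big[\big(\mathbb E\sup_s|\zeta_s|^2\big)^{1/2}+\sqrt{h_1}\Big]\le C'\sqrt\beta.$$

So, given $\mathbf U$, the expected absolute deviation is at most $\delta+C'\sqrt\beta$.

**Haar estimates.** We may assume that $\ln n/r$ is below a small absolute constant, since both compared quantities lie in $[0,1]$. Each row of $\mathbf U$ is uniform on the sphere. Hence, for each $i$, the vector $(|\langle\mathbf u_k,\boldsymbol\psi_i\rangle|^2)_k$ has the law of $(h_k\chi_k/\sum_lh_l\chi_l)_k$, where the $\chi_k$ are independent squared moduli of standard Gaussians.

Both $\max_kh_k$ and $\sum_kh_k^2$ are at most $1/r$. Bernstein's inequality therefore gives, for $0<x\le1$,

$$\mathbb P\Big(\Big|\sum_{k\le m}h_k(\chi_k-1)\Big|>x\Big)\le2e^{-crx^2}.$$

We also have $\mathbb P(\chi_k>C\ln n)\le n^{-3}$. A union bound over $i,m,k$ shows that, with probability $1-O(1/n)$,

$$\delta\le C\sqrt{\ln n/r},\qquad\beta^2\le C\ln n/r.$$

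Since $r\le n$, the exceptional event is absorbed in the stated bound. ∎

## Appendix D. Proof of Theorem 3

**The limiting curve.** After division by $n$, the times $\tau_j$ of Proposition 2 converge in law to exponential times $\hat\tau_j$ with random rate $2x$. Here $x\sim\mu$ for $j=0$, and $x\sim x\,\nu(dx)$ for $j\ge1$. With $Z=\hat\tau_1+\dots+\hat\tau_N$,

$$L_{\rm SE}(\lfloor nT\rfloor)\to\ell(T)=\mathbb P(\hat\tau_0+Z>T).$$

The function $\ell$ is continuous and strictly decreasing. Since $r\asymp n$, Theorem 2 implies $T_{\rm RCD}\to\ell^{-1}(\varepsilon^2)$ in probability.

**Its exponent.** For $\theta<2a$ we have $\mathbb Ee^{\theta Z}=\frac12\sum_{j\ge0}u(\theta)^j$. For $\theta>2a$ this expectation is infinite. So its abscissa of convergence is $\rho$.

Once a partial sum of $Z$ first exceeds $T$, the remaining terms form an independent copy of $Z$. This gives the known inequality (Brown, 1990)

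$$\mathbb P(Z>T+T')\ge\mathbb P(Z>T)\,\mathbb P(Z>T').$$

By Fekete's lemma, $-T^{-1}\ln\mathbb P(Z>T)$ converges, and its limit must equal the abscissa $\rho$. Since $\mathbb Ee^{\theta\hat\tau_0}<\infty$ for $\theta<2a$, Chernoff's bound shows that adding $\hat\tau_0$ leaves this exponent unchanged. Thus

$$\ell(T)=e^{-(\rho+o(1))T}\qquad(T\to\infty).\tag{11}$$

The argument applies to any $\mu$ supported in $[a,\infty)$, including $\delta_a$.

**Part 1.** For an integer $T$, all the values $\phi_{nT}(h_k)$ lie between $\mathbb P(\tau_1+\dots+\tau_N>nT)$ and $\phi_{nT}(h_n)$. As $n\to\infty$, these bounds converge to $\mathbb P(Z>T)$ and to the value of $\ell(T)$ for $\mu=\delta_a$. Choose $T$ so that both limits lie strictly between $e^{-(\rho+\eta)T}$ and $e^{-(\rho-\eta)T}$.

By Appendix C.3, $\delta\to0$ in probability. Proposition 1 then gives, with probability tending to one,

$$e^{-(\rho+\eta)T}\mathbf I\preceq F^{nT}(\mathbf I)\preceq e^{-(\rho-\eta)T}\mathbf I.$$

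Since $F$ preserves order, this inequality iterates to all multiples of $nT$. Monotonicity of $\mathbf X_t$ covers the times in between.

**Part 2.** For fixed $m$, the quantity $1/\Lambda_m$ is the top left entry of the inverse of the $(m+1)\times(m+1)$ moment matrix of the weights. These matrices converge to the invertible moment matrix of $\mu$. Hence $1/\Lambda_m\to\sum_{j\le m}P_j(0)^2$, where $P_j$ are the orthonormal polynomials of $\mu$.

We use the following published fact. Under our assumptions, $\mu$ is regular by the Erdős–Turán criterion, and so $|P_j(0)|^{1/j}\to e^g$ because $0$ lies outside the convex hull of $S$ (Stahl & Totik, 1992, Chapters 3–4).

The limit of $\Lambda_m$ is therefore $e^{-(2g+o(1))m}$. As $\varepsilon\to0$, both the lower and the upper limit of $T_{\rm CG}$ in $n$ are asymptotic to $\ln(1/\varepsilon)/g$. By (11), the limit of $T_{\rm RCD}$ is asymptotic to $2\ln(1/\varepsilon)/\rho$. This proves Part 2.

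Finally, $u$ is continuous and increasing on $[0,2a)$. So $\rho>2g$ holds exactly when $g<a$ and $u(2g)<1$, which is (7). ∎

## Appendix E. Proof of Theorem 4

We may assume $p_+\ge1$. The constants $c_1,c_2,\dots>0$ depend only on $p_\pm,\sigma,\alpha$, and $C$ is chosen large at the end. We show that each of the four inequalities fails with probability at most $\alpha/4$.

A nonnegative quadratic form $\Theta$ in a centered Gaussian vector, with $\mathbb E\Theta>0$, satisfies

$$\mathbb P(\Theta\le x\,\mathbb E\Theta)\le\sqrt{ex}.\tag{12}$$

Indeed, if $\mathbb E\Theta=1$, diagonalization gives $\mathbb Ee^{-\theta\Theta}\le(1+2\theta)^{-1/2}$, and we take $\theta=1/(2x)$. By (12) and Markov's inequality, $\|\mathbf e_0\|^2\in[c_1,1/c_1]$ with probability at least $1-\alpha/8$.

### E.1 Upper bounds

Take $\eta=\eta_-$. By the definition of $J$, we have $\sum_{j>J}\bar w_j\le\eta\ln n=\varepsilon^2/C$.

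For RCD, let $t=\lceil n\mathcal R\ln(C/\varepsilon^2)\rceil$. Since $h_J=1/(n\mathcal R)$, Theorem 1 gives $L(2t)\le8\varepsilon^2/C$.

For CG, put $k=\mathcal C$ and $d=\lceil(k+1)\ln(C/\varepsilon^2)\rceil$. Take the degree $d$ Chebyshev polynomial of the interval $[\lambda_J,(k+1)^2\lambda_J]$, normalized to equal one at zero. Its modulus is at most $1$ on $[0,\lambda_J]$ and at most $2e^{-2d/(k+1)}$ on the interval. Multiply it by $\prod_{j\le k}(1-x/\lambda_j)$. Every eigenvalue with index above $k$ is less than $(k+1)^2\lambda_J$. So after $k+d$ steps, the expected squared CG error is at most $5\varepsilon^2/C$.

For large $C$, Markov's inequality gives both upper bounds.

### E.2 Lower bound for RCD

From now on, take $\eta=\eta_+$. Let $\mathbf B$ be the restriction of the covariance of $\mathbf e_0$ to the modes $J/2\le j\le J$. By (8), these modes have $h_j\le h_*:=2^{p_+}/(n\mathcal R)$, and $\operatorname{Tr}\mathbf B\ge c_2J\bar w_J\ge c_2\eta$.

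Put $\mathbf M=\mathbf Q_{t-1}\cdots\mathbf Q_0$. The quantity $\operatorname{Tr}\mathbf M\mathbf B\mathbf M^*$ never exceeds $\operatorname{Tr}\mathbf B$. Its mean is at least $(1-2th_*)\operatorname{Tr}\mathbf B$, because $\mathbf Y_t\succeq0$. So it is at least $\frac12\operatorname{Tr}\mathbf B$ with probability at least $1-4th_*$.

Take $t=\lfloor\alpha/(64h_*)\rfloor$, and apply (12) conditionally on $\mathbf M$. Then $\|\mathbf e_t\|^2\ge c_3\eta$ with probability at least $1-\alpha/8$. For large $C$, this exceeds $\varepsilon^2/c_1$. Hence $nT_{\rm RCD}\ge t+1\ge\alpha/(64h_*)$, as required.

### E.3 Lower bound for CG

**Lemma 2.** *Let $\gamma\ge1$ and $k\ge K:=200(\gamma+1)$ be integers. If $q(0)=1$ and $\deg q\le k/K$, there is an integer $1\le l<k$ such that $|q|\ge\frac12(l/K)^\gamma$ on all of $[l^2,(l+1)^2]$.*

*Proof.* Put $d=\lfloor k/K\rfloor$ and $M=(\gamma+1)d\le k/200$. With $\mathsf T_j$ the Chebyshev polynomials, define

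$$R(v^2)=q(k^2v^2)\Big(\frac{\mathsf T_{2d+1}(v)}{(2d+1)v}\Big)^\gamma,\qquad P(v)=R(v^2)(1-v^2)^M.$$

Here $R$ is a polynomial of degree at most $M$ with $|R(0)|=1$. Let $\|P\|\ge1$ be the maximum of $|P|$ on $[-1,1]$, attained at $v_0\ge0$.

On $[0,1/2]$ we have $|R|\le2^M\|P\|$. By Chebyshev's extremal property, $|R|\le\mathsf T_M(3)\,2^M\|P\|\le12^M\|P\|$ on $[0,1]$. This forces $1-v_0^2\ge1/12$, so $v_0<0.96$.

Since $\deg P\le4M$, Bernstein's inequality for derivatives gives

$$|P'(v)|\le\frac{4M\|P\|}{\sqrt{1-v^2}}\le17M\|P\|\qquad(0\le v\le0.97).$$

As $2/k\le1/(100M)$, we get $|P|\ge1/2$ on $[v_0,v_0+2/k]$. This interval contains $[l/k,(l+1)/k]$ for $l=\lfloor kv_0\rfloor+1$. There $(2d+1)v\ge l/K$, so $|P(v)|\le|q(k^2v^2)|(l/K)^{-\gamma}$. ∎

We now show that each of these intervals, rescaled by $\lambda_J$, carries enough weight. Put

$$B=1+2/p_-+2|\sigma|,\qquad\gamma=\lceil B/2\rceil+2,\qquad k=\lfloor\mathcal C/(2p_+)\rfloor.$$

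If $k<K$, the claim follows from $T_{\rm CG}\ge1$. So assume $k\ge K$.

For $l\le k$, let $j_l=\max\{j:\lambda_j\ge l^2\lambda_J\}$. Then $2p_+k\le\mathcal C\le j_l\le J$. For $l<k$, the two sides of (8) give

$$\Big(1+\frac1l\Big)^2\le\Big(\frac{j_l+1}{j_{l+1}}\Big)^{p_+},\qquad\Big(\frac J{j_{l+1}+1}\Big)^{p_-}\le(l+1)^2.$$

The first inequality also holds when $j_l=n$, since then $l=1$ and $\lambda_n=\lambda_J$. Using $(1+1/l)^{2/p_+}\ge1+1/(p_+l)$, we obtain

$$j_l-j_{l+1}\ge\frac{j_{l+1}}{p_+l}-1\ge\frac{j_{l+1}}{2p_+l}\ge\frac{J(l+1)^{-2/p_-}}{4p_+l}.$$

Each index $j\in(j_{l+1},j_l]$ has $\lambda_j/\lambda_J\in[l^2,(l+1)^2]$, and so $\bar w_j\ge(l+1)^{-2|\sigma|}\bar w_J$. Together these indices have mean weight at least $c_4\eta\,l^{-B}$.

Apply (12) with $x$ a small multiple of $l^{-4}$, and take a union bound over $l$. With probability at least $1-\alpha/8$,

$$\sum_{j_{l+1}<j\le j_l}|\langle\mathbf u_j,\mathbf e_0\rangle|^2\ge c_5\eta\,l^{-B-4}\qquad\text{for all }l<k.$$

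On this event, apply Lemma 2 to $x\mapsto q(\lambda_Jx)$. Since $2\gamma\ge B+4$, every $q$ with $q(0)=1$ and $\deg q\le k/K$ satisfies $\|q(\mathbf A)\mathbf e_0\|^2\ge c_6\eta$. For large $C$, this exceeds $\varepsilon^2/c_1$. By (2), $T_{\rm CG}>k/K\ge\mathcal C/C$. ∎
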